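# Sharp Lag-Uniform Error Bounds and Limit Laws for the Particle Approximation of Lagged Feynman-Kac Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lagged Diffusion Monte Carlo (DMC) estimator of the limiting measure of a Feynman-Kac flow, computed with $N$ walkers, $n$ windows and a lag $l$. The known non-asymptotic error bounds grow with $l$, and the asymptotic variance can grow exponentially. Under the usual strong mixing assumption, we prove that the $\mathbb L_q$-distance from the estimator to the lagged Feynman-Kac formula is $\mathcal O(\sqrt{q/(nN)}+q/N)$, uniformly in the lag, and that neither term can be improved. The lower bound for the second term comes from an exact limit theorem. Suppose that the potential and the test function are not almost everywhere constant, and that $N$, $n/N$ and $l/N$ tend to infinity. Then the error is $o(1/N)$ if and only if $l\le(2+o(1))\sigma^{-2}N\log(n/N)$, where $\sigma^2$ is the variance of the normalized principal eigenfunction. At $\alpha^{-2}$ times this critical lag, with $0<\alpha<1$, $N$ times the error converges to an explicit affine function of the log-ratio of two independent positive $\alpha$-stable variables. For lags of larger order the limit is logistic. In that regime the principal eigenvalue is overestimated with limiting probability $1/(1+e^{\pi})$ in every such model.

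## 1 Introduction

A Feynman-Kac model consists of a Markov chain with initial law $\eta_0$ and kernel $M$, together with a positive potential $G$. Weighting each path by the product of the potentials along it, and normalizing, gives a flow of probability measures $\eta_k$. For a stable model $\eta_k$ has a limit $\eta_\infty$, and $\lambda=\eta_\infty(G)$ is the principal eigenvalue of $Q(x,dy)=G(x)M(x,dy)$. Ground-state energies and rare-event rates are computed in this way; see [9, 23].

DMC approximates $\eta_k$ by the empirical measure $\eta_k^N$ of $N$ interacting walkers. Time averages of $\eta^N_k$ have a bias of order $1/N$. The classical correction in physics [15, 22] weights each measurement by the product of the mean potentials over the preceding $l$ steps:

$$
\overline\mu^{l,N}_n(\varphi)=\frac{\sum_{k=0}^{n-1}W_k\,\eta^N_{k+l}(\varphi)}{\sum_{k=0}^{n-1}W_k},\qquad W_k=\prod_{j=k}^{k+l-1}\eta^N_j(G). \tag{1.1}
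$$

Awadelkarim, Caffarel, Del Moral and Jasra [2] began the mathematical study of (1.1). Under strong mixing they show that its bias as $n\to\infty$ decays exponentially in $l$, and they prove a central limit theorem (CLT) for fixed $N$ and $l$. They also prove an $\mathbb L_1$-bound of order $l/\sqrt N$, which they interpret as the cost of a long lag. They leave the $\mathbb L_q$ case open because it seems to require higher moments of $W_k$.

Caffarel, Del Moral and Gerber [7] extend the estimator to path space. The best non-asymptotic bound that we know of is due to Del Moral, Gerber and Jasra [10]. For (1.1) it is an $\mathbb L_q$-bound of order $(nN)^{-1/2}+(1+l)/N$, with a refinement when $N$ is large compared with $l$. It holds under Lyapunov conditions, which allow non-compact models that are not covered here.

The bounds $l/\sqrt N$ and $(1+l)/N$ say nothing once $l\ge N$, which is where the weights begin to degenerate. This article determines, under the assumption of [2], how much a long lag can cost.

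### 1.1 Summary of Main Results and Article Structure

Under the strong mixing assumption (A1), we prove the following.

- The $\mathbb L_q$-distance from (1.1) to its deterministic counterpart is $\mathcal O(\sqrt{q/(nN)}+q/N)$ for all $n,N,l,q$, with a constant that does not depend on $l$. This is Theorem 4.1.
- If $G$ is not a.e. constant and $N,n/N,l/N\to\infty$, we find the limit law of $N$ times the error in every regime of the lag. No upper bound on the growth of $n$ or $l$ is needed. This is Theorem 4.2.
- Neither term in the bound can be improved (Corollary 4.1). In the setting of Theorem 4.2, and for non-constant $\varphi$, the error is $o(1/N)$ exactly up to the lag $2\sigma^{-2}N\log(n/N)$ (Corollary 4.2).

The proof of the upper bound never estimates the moments of $W_k$ over a whole window. It rests on a Harnack-type inequality, Proposition 4.1. This shows that tilting the law of the walkers by a *normalized* weight has a bounded effect on any stretch of $\mathcal O(N)$ steps, whatever the lag.

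Several ideas behind the limit theorem come from elsewhere.

- The position of the threshold is what the lognormal CLT of Bérard, Del Moral and Doucet [6] and the sample size rule of Chatterjee and Diaconis [8] would predict.
- Beyond it the weights freeze, as in Derrida's random energy model [12, 5]. We identify the frozen masses by the method of Ghirlanda and Guerra [14], in the form of Talagrand's identities [20].
- For exponential Brownian weights, a logistic law can be read from the extension of Bougerol's identity in [1], and is related to Lévy's area formula [19]. These facts suggested the case $\alpha=0$.
- Using the cumulative weight as a coordinate is similar to the changes of variables in [4].
- The law of a ratio of stable variables is due to Lamperti [18], and its link with Poisson-Dirichlet averages goes back to [3].

Section 2 defines the model and the algorithm, and Section 3 the estimator. Section 4 contains the results. The appendices contain the technical lemmas.

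## 2 Feynman-Kac Formulae and Diffusion Monte Carlo

### 2.1 Notation

The state space $\mathsf E$ is Polish, and $\mathcal B_b(\mathsf E)$ is the space of bounded Borel functions with the supremum norm $\|\cdot\|$. We write $\|\cdot\|_q$ for the $\mathbb L_q$-norm of a random variable, $\|\mu-\mu'\|_{\rm tv}=\sup_A|\mu(A)-\mu'(A)|$, and $\mathsf i=\sqrt{-1}$. Constants $C$ may change from line to line and depend only on $(G,M)$. Further dependence is shown by a subscript or stated.

### 2.2 Feynman-Kac Semigroups

Set $\gamma_k=\eta_0Q^k$ and $\eta_k=\gamma_k/\gamma_k(1)$. Then $\eta_k=\Phi^k(\eta_0)$, where

$$
\Phi^k(\mu)(f)=\frac{\mu(Q^kf)}{\mu(Q^k1)},\qquad \Phi=\Phi^1 .
$$

The lagged Feynman-Kac formula of [2] is

$$
\overline\mu^l_n(\varphi)=\frac{\sum_{k=0}^{n-1}\eta_k(Q^l\varphi)}{\sum_{k=0}^{n-1}\eta_k(Q^l1)} .
$$

### 2.3 Diffusion Monte Carlo

The walkers $\xi_k=(\xi_k^1,\dots,\xi_k^N)$ form a Markov chain with natural filtration $(\mathcal F_k)$ and empirical measures $\eta^N_k$. The coordinates of $\xi_0$ are i.i.d. with law $\eta_0$. Given $\mathcal F_{k-1}$, those of $\xi_k$ are i.i.d. with law $\Phi(\eta^N_{k-1})$. The sampling errors are

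$$
\Delta_k=\eta_k^N-\Phi(\eta^N_{k-1}),\qquad k\ge1 .
$$

We write $\mathbb P_\xi$ and $\mathbb E_\xi$ when the chain starts from a fixed $\xi\in\mathsf E^N$.

## 3 Numerical Estimator

### 3.1 Unnormalized Particle Measures

Let $\gamma^N_k(f)=\eta^N_k(f)\prod_{j<k}\eta^N_j(G)$. The mass $\gamma_k^N(1)$ is $\mathcal F_{k-1}$-measurable, and $\gamma^N_k(f)=\gamma^N_{k-1}(Qf)+\gamma^N_k(1)\Delta_k(f)$. Iterating gives the standard expansion

$$
\gamma^N_k(f)=\gamma^N_a(Q^{k-a}f)+\sum_{j=a+1}^k\gamma^N_j(1)\,\Delta_j(Q^{k-j}f),\qquad a\le k. \tag{3.1}
$$

### 3.2 Lagged Estimator

The weights in (1.1) satisfy

$$
W_k=\gamma^N_{k+l}(1)/\gamma^N_k(1),\qquad W_k\,\eta^N_{k+l}(G)=W_{k+1}\,\eta^N_k(G). \tag{3.2}
$$

Multiplying $G$ by a constant changes neither the walkers nor the estimator. Adding a constant to $\varphi$ does not change the error. In the proofs of the theorems and in the appendices we therefore take $\lambda=1$ and $\eta_\infty(\varphi)=0$.

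## 4 Main Results

### 4.1 Assumption

**(A1)** We have $0<\inf G\le\sup G<\infty$. There are $\kappa\in(0,1)$ and a probability measure $\beta$ such that $\kappa\beta\le M(x,\cdot)\le\kappa^{-1}\beta$ for all $x$.

We use two known consequences of (A1). First [9, 23], there are $\rho\in(0,1)$ and a function $h$ with $C^{-1}\le h\le C$ such that $Qh=\lambda h$, $\eta_\infty Q=\lambda\eta_\infty$, $\eta_\infty(h)=1$ and

$$
\|\lambda^{-k}Q^kf-\eta_\infty(f)h\|\le C\rho^k\|f\|. \tag{4.1}
$$

It follows that $\lambda^{-k}Q^k1$ is bounded above and below, and that $|\Phi^k(\mu)(f)-\eta_\infty(f)|\le C\rho^k\|f\|$ for every $\mu$. In particular,

$$
|\overline\mu^l_n(\varphi)-\eta_\infty(\varphi)|\le C\|\varphi\|\rho^l/n. \tag{4.2}
$$

The measures $\eta_\infty$ and $\beta$ are equivalent, and "a.e." refers to either.

Second, Karjalainen, Lee, Singh and Vihola [17, Theorem 3.1] prove that for some $\epsilon_0>0$ depending only on the model, and all $N\ge2$,

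$$
\sup_{\xi,\xi'}\|\mathbb P_\xi(\xi_k\in\cdot)-\mathbb P_{\xi'}(\xi_k\in\cdot)\|_{\rm tv}\le(1-\epsilon_0)^{\lfloor k/(C\log N)\rfloor}. \tag{4.3}
$$

We apply this with $k=\nu:=\lceil(\log N)^3\rceil$. The right side is then smaller than any fixed power of $1/N$ for large $N$.

### 4.2 Particle System under a Change of Measure

With $\lambda=1$, the process $\gamma_k^N(h)$ is a positive martingale. Put

$$
L_k=\log\gamma^N_k(h),\qquad X_k=L_k-L_{k-1}=\log\Big(1+\frac{\Delta_k(h)}{\Phi(\eta^N_{k-1})(h)}\Big),\qquad \omega_{a,b}=\max_{a\le j,k\le a+b}|L_j-L_k| .
$$

The increment $X_k$ is a bounded function of $(\xi_{k-1},\xi_k)$, and

$$
\frac{\gamma^N_k(1)}{\gamma^N_j(1)}=e^{L_k-L_j}\,\frac{\eta^N_j(h)}{\eta^N_k(h)}. \tag{4.4}
$$

Let $F$ be a positive measurable function of finitely many coordinates of a real sequence $(x_k)_{k\geq1}$. Call $F$ *regular* if, for all $x,a,b$, setting $x_{a+1},\dots,x_{a+b}$ to zero changes $\log F(x)$ by at most

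$$
2\max_{a\le j\le k\le a+b}|x_{j+1}+\dots+x_k| .
$$

We identify $F$ with $F(X_1,X_2,\dots)$. Any ratio of two non-empty finite sums of terms $e^{L_k-L_j}$ is regular. We write $\mathbb E^F$ and $\|\cdot\|_{F,q}$ for expectations and norms under the probability $F\,d\mathbb P/\mathbb E[F]$.

**Proposition 4.1.** *Assume (A1). There is $N_0$, depending only on $(G,M)$, such that the following holds for $N\ge N_0$. For every regular $F$, all $k\ge a\ge0$ and all $x_1,\dots,x_a$, the function*

$$
U_k(\xi)=\mathbb E\big[F(x_1,\dots,x_a,0,\dots,0,X_{k+1},X_{k+2},\dots)\,\big|\,\xi_k=\xi\big]
$$

*satisfies $\sup U_k\le2\inf U_k$.*

*Proof.* Regularity and the Markov property give

$$
\mathbb E_\xi[e^{-2\omega_{0,\nu}}U_{k+\nu}(\xi_\nu)]\le U_k(\xi)\le\mathbb E_\xi[e^{2\omega_{0,\nu}}U_{k+\nu}(\xi_\nu)] .
$$

By Lemma A.1, $\sup_\xi\mathbb E_\xi[e^{2\omega_{0,\nu}}-1]\le C\sqrt{\nu/N}$. Choose $N_0$ so that this quantity, and the right side of (4.3) at time $\nu$, are both at most $1/8$. Then

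$$
\sup U_k-\inf U_k\le\tfrac38\sup U_{k+\nu},\qquad \inf U_k\ge\tfrac78\inf U_{k+\nu}.
$$

So the claim for $k+\nu$ implies $\sup U_k/\inf U_k\le1+6/7$. For large $k$ the function $U_k$ is constant, and backward induction finishes the proof. ∎

### 4.3 Non-Asymptotic Bounds

**Theorem 4.1.** *Assume (A1). There is $C<\infty$ such that for all $n,N\ge1$, $l\ge0$, $q\ge1$, all $\eta_0$ and all $\varphi\in\mathcal B_b(\mathsf E)$,*

$$
\big\|\overline\mu^{l,N}_n(\varphi)-\overline\mu^l_n(\varphi)\big\|_q\le C\|\varphi\|\Big(\sqrt{\frac q{nN}}+\frac qN\Big).
$$

*Proof.* Take $\|\varphi\|\le1$. The error is at most $2$, so we may assume $N\ge N_0$ and $2\le q\le N$. The case $n<N/q$ is Lemma B.2.

Otherwise split $\{0,\dots,n-1\}$ into intervals $I$ with lengths in $[N/q,4N/q]$, and put

$$
\mathcal E_I=\frac{\sum_{k\in I}W_k\eta^N_{k+l}(\varphi)}{\sum_{k\in I}W_k},\qquad F_I=\frac{\sum_{k\in I}e^{L_{k+l}-L_k}}{\sum_{k<n}e^{L_{k+l}-L_k}} .
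$$

The $F_I$ are regular and sum to one. By (4.4), the estimator is a convex combination of the $\mathcal E_I$ with coefficients at most $CF_I$. Jensen's inequality and Lemma B.1 give

$$
\mathbb E|\overline\mu^{l,N}_n(\varphi)|^q\le C\sum_I\mathbb E[F_I]\,\|\mathcal E_I\|_{F_I,q}^q\le(Cq/N)^q .
$$

Finally, $|\overline\mu^l_n(\varphi)|\le C/n\le Cq/N$ by (4.2). ∎

By Markov's inequality, for $x\ge1$ the error exceeds $C\|\varphi\|(\sqrt{x/(nN)}+x/N)$ with probability at most $e^{-x}$. Centering at $\eta_\infty(\varphi)$ adds only the term (4.2).

**Remark 4.1.** The variance in the CLT of [2] gives no hint of this bound. Take $M(x,\cdot)=\beta=\eta_0$. The generations are then independent, and the variables $W_k\eta^N_{k+l}(\varphi-\beta(\varphi))$ are martingale differences. The asymptotic variance is exactly

$$
\frac{\operatorname{Var}_\beta(\varphi)}N\Big(1+\frac{\operatorname{Var}_\beta(G)}{N\beta(G)^2}\Big)^l .
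$$

This exponential growth is familiar in physics [15], and it rules out the order $l^2/N$ suggested in [2]. Theorem 4.1 shows that for $n\ge N$ the actual error is nevertheless $\mathcal O(1/N)$.

### 4.4 Limit Theorem

Define

$$
\psi=\sum_{j\ge0}\lambda^{-j}Q^j\big(\varphi-\eta_\infty(\varphi)\big),\qquad \sigma^2=\eta_\infty(h^2)-1,\qquad c=\eta_\infty(h\psi),\qquad v=\eta_\infty(\psi^2),
$$

and $s=\sqrt{2\sigma^2v-c^2}$. Since $\eta_\infty(\psi)=0$, we have $c^2\le\sigma^2v$, and so $s^2\ge\sigma^2v$.

If $G$ is not a.e. constant, then $Qh=\lambda h$ forces $\sigma>0$. If $\varphi$ is not a.e. constant either, then $\psi-\lambda^{-1}Q\psi=\varphi-\eta_\infty(\varphi)$ forces $v>0$, and hence $s>0$.

For $\alpha\in[0,1]$, let $Z_\alpha$ have the characteristic function

$$
\mathbb E[e^{\mathsf i\theta Z_\alpha}]=\frac{\sinh(\pi\alpha\theta)}{\alpha\sinh(\pi\theta)},
$$

read as $\pi\theta/\sinh(\pi\theta)$ when $\alpha=0$. Its variance is $\pi^2(1-\alpha^2)/3$. We have $Z_1=0$, and $Z_0$ is logistic: $\mathbb P(Z_0>z)=1/(1+e^z)$.

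For $0<\alpha<1$, $Z_\alpha$ has the law of $\alpha\log(\mathcal S/\mathcal S')$, where $\mathcal S$ and $\mathcal S'$ are independent with Laplace transform $e^{-x^\alpha}$. This follows from $\mathbb E[\mathcal S^{\alpha z}]=\Gamma(1-z)/\Gamma(1-\alpha z)$. By [18], its density is

$$
\frac{\sin(\pi\alpha)}{2\pi\alpha\,(\cosh z+\cos\pi\alpha)} .
$$

**Theorem 4.2.** *Assume (A1), let $G$ be not a.e. constant, and let $\varphi\in\mathcal B_b(\mathsf E)$. Let $n$ and $l$ depend on $N$ so that, as $N\to\infty$,*

$$
\frac nN\to\infty,\qquad\frac lN\to\infty,\qquad\min\Big\{1,\frac{2N\log(n/N)}{\sigma^2\,l}\Big\}\to\alpha^2
$$

*for some $\alpha\in[0,1]$. Then*

$$
N\big(\overline\mu^{l,N}_n(\varphi)-\eta_\infty(\varphi)\big)\ \xrightarrow{\ d\ }\ -\frac{(1-\alpha)c}2+\frac s{2\pi}Z_\alpha ,
$$

*and all moments converge.*

*Proof.* By Lemma C.1, the left side differs from a coarse-grained variable $Y$ by a term that tends to zero in probability. Proposition C.1 expresses the characteristic function of $Y$, up to $o(1)$, through the masses that the weights give to certain long time intervals. Proposition C.2 computes the limit of that expression, which is the characteristic function of the right side. By Theorem 4.1 and (4.2), the left side is bounded in every $\mathbb L_q$, so the moments converge. ∎

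### 4.5 The Effect of the Lag

**Corollary 4.1.** *Assume (A1), and let neither $G$ nor $\varphi$ be a.e. constant. If $N\to\infty$ and $n/N\to\infty$, then for every $q\ge1$,*

$$
\liminf_{N\to\infty}\ N\sup_{l\ge0}\big\|\overline\mu^{l,N}_n(\varphi)-\overline\mu^l_n(\varphi)\big\|_q\ \ge\ \frac{s}{2\pi e}\,q\ >0 .
$$

*The term $\sqrt{q/(nN)}$ in Theorem 4.1 cannot be improved in general either.*

*Proof.* Take $l=n$, so that $\alpha=0$, and use (4.2) to change the centering. Since $Z_0$ is symmetric, $\|x+Z_0\|_q\ge\|Z_0\|_q$ for every real $x$. Since $\mathbb P(|Z_0|>z)\ge e^{-z}$, we have $\|Z_0\|_q\ge\Gamma(q+1)^{1/q}\ge q/e$.

For the last sentence consider the model $G=1$, $M(x,\cdot)=\beta=\eta_0$. The estimator is then a mean of $nN$ i.i.d. variables, and the classical CLT applies. ∎

**Corollary 4.2.** *Assume (A1), let neither $G$ nor $\varphi$ be a.e. constant, and let $N,n/N,l/N\to\infty$. Then $N(\overline\mu^{l,N}_n(\varphi)-\eta_\infty(\varphi))\to0$ in probability if and only if*

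$$
\limsup\frac{\sigma^2\,l}{2N\log(n/N)}\le1 .
$$

*Proof.* Apply Theorem 4.2 along subsequences. As $s>0$, the limit is zero exactly when $\alpha=1$. ∎

For the eigenvalue, the model enters the limit only through $\sigma^2$.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, the estimator $\widehat\lambda=\overline\mu^{l,N}_n(G)$ satisfies*

$$
\frac N{\sigma^2}\Big(\frac{\widehat\lambda}\lambda-1\Big)\xrightarrow{\ d\ }-\frac{1-\alpha}2+\frac{Z_\alpha}{2\pi},\qquad N^2\,\mathbb E\Big[\Big(\frac{\widehat\lambda}\lambda-1\Big)^2\Big]\to\frac{(1-\alpha)(2-\alpha)}6\,\sigma^4 .
$$

*If $\alpha=0$, then $\mathbb P(\widehat\lambda>\lambda)\to1/(1+e^\pi)\approx0.041$.*

*Proof.* For $\varphi=G=Q1$, the series defining $\psi$ telescopes to $\lambda(h-1)$. Hence $c=s=\lambda\sigma^2$. ∎

**Remark 4.2.** When $\alpha=1$, Theorem 4.2 shows that the error is $o(1/N)$ but does not give its order. None of our results covers the harmonic oscillator simulated in [2], which does not satisfy (A1).

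## Appendix A Technical Results for the Particle System

### A.1 Structure of the Appendices

Appendix A gives estimates on stretches of $\mathcal O(N)$ steps and transfers them to the tilted laws. Appendix B completes the proof of Theorem 4.1, and Appendix C that of Theorem 4.2. Assumption (A1) holds throughout, with $\lambda=1$ and $\eta_\infty(\varphi)=0$.

### A.2 Estimates on Short Stretches

**Lemma A.1.** *Let $q\ge2$ and $b\le5N$. Under every $\mathbb P_\xi$,*

$$
\|\eta^N_k(f)-\Phi^k(\eta^N_0)(f)\|_q\le C\|f\|\sqrt{q/N},\qquad \|\omega_{0,b}\|_q\le C\sqrt{qb/N},\qquad\|e^{\omega_{0,b}}\|_q\le Ce^{Cqb/N}.
$$

*Under $\mathbb P$, the first bound also holds with $\eta_k(f)$ in place of $\Phi^k(\eta_0^N)(f)$.*

*Proof.* The first bound is classical [9, Section 7.4]. The difference telescopes as

$$
\sum_{j=1}^k\frac{\Delta_j\big(Q^{k-j}(f-c_j)\big)}{\eta^N_j(Q^{k-j}1)},\qquad c_j=\Phi^{k-j+1}(\eta^N_{j-1})(f).
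$$

By (4.1), $\|Q^{k-j}(f-c_j)\|\le C\rho^{k-j}\|f\|$, and the denominators are bounded below. Apply Hoeffding's inequality to each term. Under $\mathbb P$ there is one more term of the same kind, for $j=0$.

Given $\mathcal F_{k-1}$, the mean of $X_k$ is $\mathcal O(1/N)$. Also $X_k$ is a function of $N$ independent variables, each of which can change it by at most $C/N$. The bounded differences inequality bounds its centered conditional Laplace transform at $r$ by $e^{Cr^2/N}$. Doob's inequality then gives

$$
\mathbb P_\xi(\omega_{0,b}>Cb/N+y)\le2e^{-Ny^2/(Cb)},
$$

and the last two bounds follow by integration. ∎

**Lemma A.2.** *Let $N\ge N_0$, $q\ge2$, $a\ge0$ and $b\le5N$. For every regular $F$:*

1. $\|\eta^N_k(f)-\eta_\infty(f)\|_{F,q}\le C\|f\|(\sqrt{q/N}+\rho^k)$.
2. $\|\omega_{a,b}\|_{F,q}\le C\sqrt{qb/N}$ *and* $\|e^{\omega_{a,b}}\|_{F,q}\le Ce^{Cqb/N}$.
3. *If the random functions $f_j$ and the bounds $\bar f_j\ge\|f_j\|$ are $\mathcal F_{j-1}$-measurable, then*
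$$
\Big\|\max_{k\le b}\Big|\sum_{j=a+1}^{a+k}\Delta_j(f_j)\Big|\Big\|_{F,q}\le C\Big(\frac qN\sum_{j=a+1}^{a+b}\|\bar f_j\|_{F,4q}^2\Big)^{1/2}.
$$

*Proof.* Given $\mathcal F_a$, the tilted law has density $D=\mathbb E[F|\mathcal F_{a+b}]/\mathbb E[F|\mathcal F_a]$ on $\mathcal F_{a+b}$. The numerator is within a factor $e^{2\omega_{a,b}}$ of $U_{a+b}(\xi_{a+b})$. Proposition 4.1 and Lemma A.1 therefore give $D^{\pm1}\le Ce^{2\omega_{a,b}}$. By the Cauchy-Schwarz inequality, every $\mathcal F_{a+b}$-measurable $V\ge0$ satisfies

$$
\mathbb E^F[V|\mathcal F_a]\le C\,\mathbb E[V^2|\mathcal F_a]^{1/2},\qquad \mathbb E[V|\mathcal F_a]\le C\,\mathbb E^F[V^2|\mathcal F_a]^{1/2}. \tag{A.1}
$$

Parts 1 and 2 follow from the first inequality and Lemma A.1. For part 1, condition at time $\max(k-N,0)$.

For part 3 we use Rio's inequality [21]: martingale differences $d_j$ satisfy $\|\sum d_j\|_r^2\le(r-1)\sum\|d_j\|_r^2$ for $r\ge2$. Reveal the walkers one at a time, so that $\Delta_j(f_j)$ is a sum of $N$ differences bounded by $2\bar f_j/N$. Let $V^*$ be the maximum in part 3. Doob's inequality and (A.1) give

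$$
\mathbb E^F[(V^*)^q|\mathcal F_a]^{2/q}\le\frac{Cq}N\sum_j\mathbb E[\bar f_j^{\,2q}|\mathcal F_a]^{1/q}\le\frac{Cq}N\sum_j\mathbb E^F[\bar f_j^{\,4q}|\mathcal F_a]^{1/(2q)} .
$$

Take the norm $\|\cdot\|_{F,q/2}$ and use the inequalities of Minkowski and Jensen. ∎

## Appendix B $\mathbb L_q$-Proofs

Here $\|\varphi\|\le1$, $N\ge N_0$ and $2\le q\le N$. From $\varphi=\psi-Q\psi$ and (3.2),

$$
\begin{aligned}
W_k\eta^N_{k+l}(\varphi)={}&W_k\eta^N_{k+l}(\psi)-W_{k+1}\eta^N_{k+l+1}(\psi)\\
&+W_{k+1}\big(1-\eta^N_k(G)\big)\eta^N_{k+l+1}(\psi)+W_k\eta^N_{k+l}(G)\Delta_{k+l+1}(\psi).
\end{aligned} \tag{B.1}
$$

We call the three parts the telescoping, product and martingale terms.

**Lemma B.1.** *If $I=\{a,\dots,a+b-1\}$ with $N/q\le b\le4N/q$, then $\|\mathcal E_I\|_{F,q}\le Cq/N$ for every regular $F$.*

*Proof.* By (4.4), all ratios $W_j/W_k$ with $a\le j,k\le a+b$ are at most $V=C\exp(\omega_{a,b}+\omega_{a+l,b})$. Since $qb\le4N$, Lemma A.2 gives $\|V\|_{F,8q}\le C$.

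Sum (B.1) over $I$, divide by $W_a$, and estimate in $\|\cdot\|_{F,2q}$ using Hölder's inequality and Lemma A.2.

- The telescoping terms contribute at most $C$.
- Since $\eta_\infty(G)=1$ and $\eta_\infty(\psi)=0$, the product terms contribute at most $C\sum_{k\in I}(\sqrt{q/N}+\rho^k)^2\le C$.
- The martingale terms contribute at most $C\sqrt{qb/N}\le C$.

As $W_a/\sum_{k\in I}W_k\le V/b$, we obtain $\|\mathcal E_I\|_{F,q}\le C/b\le Cq/N$. ∎

**Lemma B.2.** *If $n<N/q$, then $\|\overline\mu^{l,N}_n(\varphi)-\overline\mu^l_n(\varphi)\|_q\le C\sqrt{q/(nN)}$.*

*Proof.* Put $\epsilon=\sqrt{qn/N}<1$, $V_k=W_ke^{L_0-L_l}$ and $\overline V_k=\gamma_{k+l}(1)/\gamma_k(1)=\eta_k(h)/\eta_{k+l}(h)$. For $k\le n$, (4.4) and Lemma A.1 give

$$
\|V_k-\overline V_k\|_{8q}\le C\epsilon,\qquad \|V_k^{\pm1}\|_{8q}\le C.
$$

Identity (B.1) holds with $V_k$ in place of $W_k$. It also holds for $(\overline V_k,\eta_k)$, without the martingale term. Subtract the two versions and sum over $k<n$.

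In $\mathbb L_{2q}$, the telescoping and martingale terms contribute $\mathcal O(\epsilon)$. The $k$th product terms differ by $\mathcal O(\rho^k\epsilon+q/N)$, because $1-\eta_k(G)$ and $\eta_{k+l+1}(\psi)$ are $\mathcal O(\rho^k)$. Hence

$$
\Big\|\sum_{k<n}V_k\eta^N_{k+l}(\varphi)-\sum_{k<n}\overline V_k\eta_{k+l}(\varphi)\Big\|_{2q}\le C\epsilon .
$$

Also $\|\sum_k(V_k-\overline V_k)\|_{2q}\le Cn\epsilon$ and $|\overline\mu^l_n(\varphi)|\le C/n$. Thus the error, multiplied by $\sum_kV_k$, has $\mathbb L_{2q}$-norm at most $C\epsilon$. By convexity $\|(\sum_kV_k)^{-1}\|_{2q}\le C/n$, which gives the bound $C\epsilon/n$. ∎

## Appendix C Proofs for the Limit Theorem

The hypotheses of Theorem 4.2 hold and $N$ is large. Constants may now also depend on $\varphi$ and on the fixed test functions introduced below.

### C.1 Coarse-Graining

We divide time into blocks, the blocks into groups of about $N$ steps, and the groups into cells much longer than the lag.

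**Blocks.** Set

$$
m=\lfloor N^{3/4}\rfloor,\quad\delta=m/N,\quad d=\lfloor l/m\rfloor,\quad p=\lfloor n/m\rfloor,\quad t=d\delta,\quad a_i=l+im .
$$

Thus $t\sim l/N\to\infty$. For $-d\le i<p$ and $0\le k<p$, define

$$
A_i=\sum_{j=a_i+1}^{a_{i+1}}\Delta_j(\psi),\qquad B_i=L_{a_{i+1}}-L_{a_i},\qquad H_k=\sum_{i=k-d}^{k-1}B_i,\qquad w_k=\frac{e^{H_k}}{\sum_{j=0}^{p-1}e^{H_j}} .
$$

Sets $K$ of indices are always intersected with $\{0,\dots,p-1\}$. Put

$$
w(K)=\sum_{k\in K}w_k,\qquad Y(K)=\delta^{-1}\sum_{k\in K}w_kA_k,\qquad Y=Y(\{0,\dots,p-1\}).
$$

For non-empty $K$ the variable $w(K)$ is regular. By Lemma A.2, every regular $F$ satisfies

$$
\|A_i\|_{F,q}+\|B_i\|_{F,q}\le C_q\sqrt\delta,\qquad\|e^{|B_i|}\|_{F,q}\le C_q. \tag{C.1}
$$

**Groups.** Split $\{0,\dots,p-1\}$ into intervals $J$, called groups, with $1/\delta\le|J|\le3/\delta$. Their number $T$ is of order $n/N$. For a group with first index $k_0$, let

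$$
R_J=\exp\Big(\max_{j,k\in J}|H_j-H_k|\Big)\Big(1+\max_{K}\Big|\sum_{k\in K}e^{H_k-H_{k_0}}A_k\Big|\Big),
$$

where $K$ runs over the subintervals of $J$. Lemma A.2 gives $\|R_J\|_{F,q}\le C_q$. For $k\in J$ and intervals $K\subset J$,

$$
w_k/\delta\le w(J)R_J,\qquad|Y(K)|\le w(J)R_J. \tag{C.2}
$$

Let $R=(\sum_Jw(J)R_J^2)^{1/2}\ge1$. Jensen's inequality and the choice $F=w(J)$ show that $\|R\|_q\le C_q$. For an interval $K$, let $K^+$ be the union of the groups that meet it. By (C.2) and the Cauchy-Schwarz inequality,

$$
\max\Big\{|Y(K)|,\ \max_{k\in K}w_k/\delta\Big\}\le R\,w(K^+)^{1/2}. \tag{C.3}
$$

**Cells.** Cut the sequence of groups after every $\lceil t^2\rceil$th group. The resulting intervals $\Lambda$ are the cells. Call an index *bad* if it lies within distance $2d$ of a cut, and *good* otherwise. The two ends of $\{0,\dots,p-1\}$ are not cuts.

There are $\lceil t^2\rceil$ possible offsets for the cuts, and each index is bad for $\mathcal O(t)$ of them. We fix an offset for which

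$$
\mathbb E[w(\text{bad indices})]\le C/t. \tag{C.4}
$$

Let $P_\Lambda=w(\Lambda)$. For $k\in\Lambda$, put

$$
P_k=P_\Lambda,\qquad u_k=\frac{w(\{j\in\Lambda:j\le k\})}{P_\Lambda},\qquad u_k^-=u_k-\frac{w_k}{P_\Lambda}.
$$

Since cells are unions of groups, (C.2) gives

$$
\sum_\Lambda\max_{k\in\Lambda}w_k\le\delta R,\qquad\sum_k w_k^3/P_k^2\le\delta^2R^2. \tag{C.5}
$$

**Lemma C.1.** *$N\overline\mu^{l,N}_n(\varphi)-Y\to0$ in probability.*

*Proof.* Fix a group $J$ with first index $k_0$. Let $I=\{a,\dots,a+b-1\}$ be the set of times $j$ with $\lfloor j/m\rfloor\in J$. For the last group, include also the times $pm,\dots,n-1$. Then $b\le4N\le l$. We claim that

$$
\frac1N\sum_{j\in I}W_j-\delta\sum_{k\in J}e^{H_k}\qquad\text{and}\qquad\sum_{j\in I}W_j\eta^N_{j+l}(\varphi)-\sum_{k\in J}e^{H_k}A_k, \tag{C.6}
$$

after division by $e^{H_{k_0}}$, have $\|\cdot\|_{F,2}$-norm $\mathcal O(\sqrt\delta)$, uniformly in $J$ and in regular $F$.

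For $km\le j\le(k+1)m$, (4.4) and Lemma A.2 give

$$
\|W_je^{-H_k}-1\|_{F,q}\le C_q(\sqrt\delta+\rho^j). \tag{C.7}
$$

This proves the first claim, since the extra times contribute $\mathcal O(\delta)$.

For the second claim, (3.1) gives

$$
\sum_{j\in I}W_j\eta^N_{j+l}(\varphi)=\eta^N_{a+l}(f_a)+\sum_{j=a+1}^{a+b-1}\Delta_{j+l}(f_j),\qquad f_j=W_j\sum_{r=j}^{a+b-1}\frac{\gamma^N_j(1)}{\gamma^N_r(1)}Q^{r-j}\varphi .
$$

As $b\le l$, the function $f_j$ is $\mathcal F_{j+l-1}$-measurable. The functions $Q^r\varphi$ are centered under $\eta_\infty$ and are $\mathcal O(\rho^r)$. So $e^{-H_{k_0}}\eta^N_{a+l}(f_a)$ has norm $\mathcal O(N^{-1/2})$.

Next, $\|\gamma^N_j(1)/\gamma^N_r(1)-1\|_{F,q}\le C_q(\sqrt{(r-j+1)/N}+\rho^j)$. Combining this with (C.7), for $km<j\le(k+1)m$ the variable $e^{-H_{k_0}}\|f_j-e^{H_k}\psi\|$ has norm at most $C_q(\sqrt\delta+\rho^j+\rho^{a+b-j})$. At most $m$ times occur in only one of the two martingale sums, and their normalized integrands have bounded norm. Part 3 of Lemma A.2 now proves the second claim.

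Let $\mathcal Z=\delta\sum_ke^{H_k}$. By (C.2), $e^{H_{k_0}}/\mathcal Z\le w(J)R_J$. Divide (C.6) by $\mathcal Z$, take $F=w(J)$ and sum over $J$. This shows that, in $\mathbb L_1$,

$$
\frac1{N\mathcal Z}\sum_{j<n}W_j\to1,\qquad\frac1{\mathcal Z}\sum_{j<n}W_j\eta^N_{j+l}(\varphi)-Y\to0 .
$$

Since $|Y|\le R$, the lemma follows. ∎

### C.2 Integration by Parts

**Lemma C.2.** *Given $\mathcal F_{a_i}$, the variables $A_i$ and $e^{B_i}-1$ have mean zero. The variables $B_i$, $B_i^2$, $A_iB_i$ and $A_i^2$ have conditional means $-\sigma^2\delta/2$, $\sigma^2\delta$, $c\delta$ and $v\delta$, up to errors bounded by $C\delta^{3/2}$.*

*Proof.* The first statement is the martingale property. Put $\epsilon_j=e^{X_j}-1$. Since $|X_j-\epsilon_j|\le C\epsilon_j^2$, the difference between $B_i$ and the sum of the $\epsilon_j$ over the block has conditional $\mathbb L_2$-norm $\mathcal O(\delta)$.

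Given $\mathcal F_{j-1}$, the covariance matrix of $\sqrt N(\epsilon_j,\Delta_j(\psi))$ is that of $(h/\mu(h),\psi)$ under $\mu=\Phi(\eta^N_{j-1})$. This is a Lipschitz function of finitely many integrals against $\eta^N_{j-1}$. Its entries at $\eta_\infty$ are $\sigma^2$, $c$ and $v$. By Lemma A.1, its mean given $\mathcal F_{a_i}$ is within $C(N^{-1/2}+\rho^{j-a_i})$ of these values.

Summing over $j$ gives the second moments. Expanding $\mathbb E[e^{B_i}|\mathcal F_{a_i}]=1$ gives the mean of $B_i$. ∎

For a set $K$, let $\partial_K$ denote differentiation with respect to a common shift of the $H_j$, $j\in K$, with the $A_j$ fixed. It is additive in $K$, and

$$
\partial_Kw_j=w_j(\mathbf 1_K(j)-w(K)),\qquad\partial_KY=Y(K)-w(K)Y,\qquad\partial_{B_i}=\partial_{(i,i+d]},\qquad\partial_{A_i}Y=w_i/\delta, \tag{C.8}
$$

where $w_i=0$ for $i<0$.

A *test variable* $\Theta$ is a fixed smooth complex function of $Y$ and of finitely many sums $\sum_\Lambda P_\Lambda g(P_\Lambda)$, with each $g$ real and smooth on $[0,1]$. We require the function and its first two derivatives to be bounded on the range of its arguments. For a fixed smooth $f:[0,1]^2\to\mathbb C$, write $f'$ for the derivative in the first variable, and set

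$$
\Psi_k=w_kf(u_k,P_k)\Theta,\qquad\Psi_k^-=w_kf(u_k^-,P_k)\Theta .
$$

The next lemma is an approximate Gaussian integration by parts, in the spirit of Stein's method. Its error carries the factor $w_k$. It can therefore be summed over $k$ however large $n$ is.

**Lemma C.3.** *Let $\Psi$ be $\Psi_k$ or $\Psi_k^-$, and let $-d\le i<p$. Up to errors bounded by $C\delta^{3/2}\mathbb E[w_kR^4]$,*

$$
\mathbb E[A_i\Psi]=\delta\,\mathbb E[(v\partial_{A_i}+c\partial_{B_i})\Psi],
$$

$$
\mathbb E[(e^{B_i}-1)\Psi]=\mathbb E[(B_i+\sigma^2\delta/2)\Psi]=\delta\,\mathbb E[(c\partial_{A_i}+\sigma^2\partial_{B_i})\Psi].
$$

*Proof.* Regard $\varrho=1+\max_jw_j/\delta+\max_K|Y(K)|$, with the maximum over intervals $K$, as a function of the variables $(A_j,B_j)$. At their actual values, $\varrho\le3R$.

The first two $B_i$-derivatives of $w_k$, $P_\Lambda$ and $u_k$ are $\mathcal O(w_k)$, $\mathcal O(P_\Lambda)$ and $\mathcal O(1)$ respectively, and the same holds for $u_k^-$. By (C.8), $\Psi$ and its first two derivatives in $(A_i,B_i)$ are therefore bounded everywhere by $Cw_k\varrho^2$.

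Move $(A_i,B_i)$ along the segment to $(0,0)$. The weights are multiplied by factors at most $e^{|B_i|}$, which are constant on each of three intervals. On this segment the bound is thus at most $Cw_kR^2e^{3|B_i|}(1+|A_i|)^2$, in terms of the actual values.

Let a superscript $\circ$ denote evaluation at $A_i=B_i=0$. Let $V_0$ be one of $A_i$, $e^{B_i}-1$ and $B_i+\sigma^2\delta/2$. Taylor's formula, Hölder's inequality and (C.1) with $F=w_k$ show that, within the permitted error,

$$
\mathbb E[V_0\Psi]=\mathbb E[V_0\Psi^\circ]+\mathbb E[V_0A_i(\partial_{A_i}\Psi)^\circ]+\mathbb E[V_0B_i(\partial_{B_i}\Psi)^\circ].
$$

For the same reasons, $\delta\,\mathbb E[(\partial\Psi)^\circ]=\delta\,\mathbb E[\partial\Psi]$ within the permitted error, for both derivatives.

Each term on the right has the form $\mathbb E[V\Xi]$. Here $V$ is a function of $(A_i,B_i)$, $\Xi$ is a function of the other blocks, and $\mathbb E|\Xi|\le C\mathbb E[w_kR^4]$. By Lemma C.2, it remains to show that $V$ may be replaced by $\mathbb E[V|\mathcal F_{a_i}]$.

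Let $\widetilde V$ be $V$ computed from only the first $m-\nu$ steps of the block. By Lemma A.2, $\|V-\widetilde V\|_{w_k,q}\le C_q\sqrt{\nu/N}\le C_q\delta^{3/2}$. The same bound holds under $\mathbb P$ given $\mathcal F_{a_i}$. So it is enough to treat $\widetilde V$.

Since $|A_j|\le Cm$, we have $\varrho^\circ\le CN$ and $|\Xi|\le CN^2w_k^\circ$. Given $\mathcal F_{a_i}$, the variable $\mathbb E[\Xi|\mathcal F_{a_{i+1}}]$ is a function of $\xi_{a_{i+1}}$ alone. By Proposition 4.1, the supremum of its modulus is at most $CN^2\mathbb E[w_k^\circ|\mathcal F_{a_i}]$. Hence (4.3) gives

$$
\big|\mathbb E[\Xi|\mathcal F_{a_{i+1}-\nu}]-\mathbb E[\Xi|\mathcal F_{a_i}]\big|\le CN^{-1}\mathbb E[w_k^\circ|\mathcal F_{a_i}] .
$$

Now $\widetilde V$ is $\mathcal F_{a_{i+1}-\nu}$-measurable, $\mathbb E[|\widetilde V|\,|\,\mathcal F_{a_i}]\le C$ and $\mathbb E[w_k^\circ]\le C\mathbb E[w_k]$. Replacing $\widetilde V$ by its conditional mean therefore costs at most $C\mathbb E[w_k]/N$. ∎

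### C.3 Location of the Weights

Put $\tau=\sigma^2t$ and $\mathsf e_k=\tau^{-1}\sum_{i=k-d}^{k-1}(B_i+\sigma^2\delta/2)$. Then $w_k$ is proportional to $e^{\tau\mathsf e_k}$. The hypothesis of Theorem 4.2 says that $\min\{1,2\tau^{-1}\log T\}\to\alpha^2$.

**Lemma C.4.** *We have $\mathbb E\sum_kw_k|\mathsf e_k-\alpha|\to0$. For every $\epsilon\in(0,1)$,*

$$
\mathbb E\sum_{j,k}w_jw_k\mathbf 1\{\epsilon d\le|j-k|\le t^3/\delta\}\to0 .
$$

*Proof.* Consider uniformly bounded deterministic coefficients $r_i$, at most $3d$ of which are non-zero. Lemma C.2 and successive conditioning give

$$
\mathbb E\exp\Big(\sum_ir_i(B_i+\sigma^2\delta/2)\Big)=\exp\Big(\frac{\sigma^2\delta}2\sum_ir_i^2+o(\tau)\Big). \tag{C.9}
$$

This also holds, uniformly, given the past before the first block involved. Let $\bar{\mathsf e}_J$ be the average of $\mathsf e_k$ over a group $J$. For fixed $r$, both $e^{r\tau\mathsf e_k}$ and $e^{r\tau\bar{\mathsf e}_J}$ then have mean $e^{\tau(r^2/2+o(1))}$.

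*Step 1: the total weight.* Let $\widehat{\mathcal Z}=\delta\sum_ke^{\tau\mathsf e_k}$. By Jensen's inequality, $\widehat{\mathcal Z}\ge\sum_Je^{\tau\bar{\mathsf e}_J}$. We claim that for every $\epsilon'>0$,

$$
\mathbb P\big(\widehat{\mathcal Z}\ge Te^{\tau(\alpha-\alpha^2/2-\epsilon')}\big)\to1. \tag{C.10}
$$

If $\alpha=0$, then $T=e^{o(\tau)}$, and Chernoff's bound for a single group suffices.

If $\alpha>0$, fix $y\in(0,\alpha)$. Select at least $T/(2t)$ groups whose averages involve disjoint stretches of blocks. The Gärtner-Ellis lower bound [11, Theorem 2.3.6] applies, with limiting cumulant function $r^2/2$, along any sequence of starting configurations. So each selected event $\{\bar{\mathsf e}_J>y\}$ has conditional probability at least $e^{-\tau(y^2/2+o(1))}$ given the earlier ones.

The number of these events that occur therefore dominates a binomial variable with mean $Te^{-\tau(y^2/2+o(1))}\to\infty$. Hence $\widehat{\mathcal Z}\ge Te^{\tau(y-y^2/2-o(1))}$ with probability tending to one. Let $y\uparrow\alpha$.

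*Step 2: the first claim.* For $y<1$, (C.9) gives

$$
\mathbb E\Big[\delta\sum_ke^{\tau\mathsf e_k}\mathbf 1\{\mathsf e_k\le y\}\Big]\le e^{\tau(1-y)y}\,\delta\sum_k\mathbb E[e^{y\tau\mathsf e_k}]=Te^{\tau(y-y^2/2+o(1))}.
$$

For $y>1$ the same bound holds with $\{\mathsf e_k\ge y\}$. Compare with (C.10). In probability, the weight of $\{k:\mathsf e_k\le\alpha-\epsilon\}$ tends to zero. If $\alpha=1$, so does the weight of $\{k:\mathsf e_k\ge\alpha+\epsilon\}$.

If $\alpha<1$, Chernoff's bound and a union bound give $\max_J\bar{\mathsf e}_J\le\alpha+\epsilon/2$ with probability tending to one. Since $\sum_J\sum_{k\in J}w_k|\mathsf e_k-\bar{\mathsf e}_J|\le R/\tau$, the same conclusion follows.

Splitting a window into $\lceil t\rceil$ stretches of at most $N$ steps, Lemma A.2 gives $\|H_k\|_{w_k,2}\le Ct$. Hence $\mathbb E\sum_kw_k\mathsf e_k^2\le C$, which supplies the required uniform integrability.

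*Step 3: the second claim for $\alpha>0$.* There are at most $CTt^3/\delta^2$ pairs in the sum. The two windows of each pair share at most $(1-\epsilon)d$ blocks. By (C.9),

$$
\mathbb E\,e^{\alpha\tau(\mathsf e_j+\mathsf e_k)/2}\le e^{\tau(\alpha^2/2-\alpha^2\epsilon/4+o(1))}.
$$

The sum over these pairs of $\delta^2e^{\tau(\mathsf e_j+\mathsf e_k)}\mathbf 1\{\mathsf e_j,\mathsf e_k\le\alpha+\epsilon'\}$ therefore has mean at most

$$
T\exp\big(\tau[(2-\alpha)(\alpha+\epsilon')+\alpha^2/2-\alpha^2\epsilon/4+o(1)]\big).
$$

Divide by the square of the lower bound in (C.10), and use $T\ge e^{\tau(\alpha^2/2-o(1))}$. The ratio is at most $e^{\tau(4\epsilon'-\alpha^2\epsilon/4+o(1))}$, which tends to zero for small $\epsilon'$. The remaining pairs are negligible by Step 2.

*Step 4: the second claim for $\alpha=0$.* Apply Lemma C.3 to $\Psi=w_k$, and sum over $k-d\le i<k$ and over $k$. This gives

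$$
\mathbb E\sum_kw_k\mathsf e_k=\mathbb E\sum_{j,k}w_jw_k\min\{1,|j-k|/d\}+\mathcal O(\sqrt\delta).
$$

The left side tends to zero by Step 2. ∎

We record which terms can now be neglected. Everything in the rest of this subsection applies to $\Psi_k^-$ as well as to $\Psi_k$.

For every interval $K$ we have $|\partial_K\Psi_k|\le Cw_kR$, and also $|\partial_{A_i}\Psi_k|\le Cw_kR$. By (C.4), bad indices $k$ therefore contribute $o(1)$ to the expected sums below.

Suppose that $f'(\cdot,0)=0$, so that $|f'(u,P)|\le CP$. Let $K_k$ be an interval in the cell of $k$, at distance at least $\epsilon d$ from $k$. We have $|\partial_{K_k}u_k|\le w(K_k)/P_k$ and $\sum_\Lambda|\partial_{K_k}P_\Lambda|\le2w(K_k)$. Together with (C.3) and (C.8), these give

$$
\sum_k\mathbb E|\partial_{K_k}\Psi_k|\le C\,\mathbb E\sum_kw_kR\,w(K_k^+)^{1/2}\le C\Big(\mathbb E\sum_kw_kw(K_k^+)\Big)^{1/2}\to0. \tag{C.11}
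$$

The limit follows from Lemma C.4, because every point of $K_k^+$ is at distance between $\epsilon d/2$ and $t^3/\delta$ from $k$. It is uniform in the choice of the $K_k$.

### C.4 Three Identities

The first identity is of Ghirlanda-Guerra type. It describes the effect of changing the mass of a cell.

**Lemma C.5.** *For every smooth $f$ on $[0,1]$ and every test variable $\Theta$,*

$$
\mathbb E\sum_\Lambda\partial_\Lambda[P_\Lambda f(P_\Lambda)\Theta]=\alpha\,\mathbb E\sum_\Lambda P_\Lambda f(P_\Lambda)\Theta+o(1).
$$

*Proof.* Take $\Psi_k=w_kf(P_k)\Theta$. By Lemma C.4, the right side is $\sum_k\mathbb E[\mathsf e_k\Psi_k]+o(1)$. By Lemma C.3,

$$
\sum_k\mathbb E[\mathsf e_k\Psi_k]=\frac1d\sum_k\sum_{i=k-d}^{k-1}\mathbb E\big[(\partial_{(i,i+d]}+c\sigma^{-2}\partial_{A_i})\Psi_k\big]+\mathcal O(\sqrt\delta).
$$

Since $\sum_i|\partial_{A_i}\Psi_k|\le Cw_k/\delta$, the terms with $\partial_{A_i}$ contribute $\mathcal O(1/t)$.

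Let $k\in\Lambda$ be good and let $\epsilon d\le k-i\le(1-\epsilon)d$. Then $(i,i+d]\subset\Lambda$, and the rest of $\Lambda$ consists of two intervals at distance at least $\epsilon d$ from $k$. By (C.11), we may replace $\partial_{(i,i+d]}$ by $\partial_\Lambda$. The same replacement for the other pairs $(i,k)$ costs $\mathcal O(\epsilon)+o(1)$. Let $\epsilon\downarrow0$. ∎

The other two identities describe the shape of the weights inside a cell. Fix $\theta\in\mathbb R$ and a smooth $g:[0,1]\to\mathbb C$, and take

$$
\Theta=\exp\Big(\mathsf i\theta Y+\sum_\Lambda P_\Lambda g(P_\Lambda)\Big).
$$

For smooth $f(u,P)$, define the linear functionals

$$
\mathfrak m(f)=\mathbb E\Big[\Theta\sum_\Lambda P_\Lambda\int_0^1f(u,P_\Lambda)\,du\Big],
$$

$$
\mathfrak y(f)=\mathbb E\Big[\frac\Theta\delta\sum_kw_kA_kf(u_k,P_k)\Big],\qquad\mathfrak v(f)=\mathbb E\Big[\frac\Theta\delta\sum_k\frac{w_k^2}{P_k}f(u_k,P_k)\Big].
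$$

Let $\zeta$ denote the function $\mathsf i\theta P$. Let $\mathcal If$ be the primitive of $f$ in $u$ whose integral over $[0,1]$ is zero. Set

$$
\mathfrak d(f)=\mathfrak m\big((\alpha-(1+\alpha)u)f\big)+\mathfrak y(\zeta\,\mathcal If).
$$

**Lemma C.6.** *If $f'(\cdot,0)=0$, then*

$$
\mathfrak y(f)=c\,\mathfrak d(f)+v\,\mathfrak v(\zeta f)+o(1), \tag{C.12}
$$

$$
\mathfrak v(f'+c\zeta f)+2\sigma^2\mathfrak d(f)+(1-\alpha)\sigma^2\mathfrak m(f)=o(1). \tag{C.13}
$$

*Proof. Step 1: two sums of derivatives.* We first show that

$$
\sum_k\mathbb E[\partial_{(k,k+d]}\Psi_k]=\mathfrak d(f)+o(1),\qquad-\sum_k\mathbb E[\partial_{[k-d,k)}\Psi_k^-]=\mathfrak d(f)+(1-\alpha)\mathfrak m(f)+o(1). \tag{C.14}
$$

For $k\in\Lambda$, write $\Lambda_{>k}=\{j\in\Lambda:j>k\}$, and define $\Lambda_{\ge k}$ and $\Lambda_{<k}$ likewise. By (C.11), we may replace $\partial_{(k,k+d]}$ by

$$
\partial_{\Lambda_{>k}}=D_k+(1-u_k)\partial_\Lambda,
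$$

where this equation defines $D_k$. By (C.8), $D_k$ annihilates the mass of every cell, and

$$
D_kw_k=-(1-u_k)w_k,\qquad D_ku_k=-u_k(1-u_k),\qquad D_kY=Y(\Lambda_{>k})-(1-u_k)Y(\Lambda).
$$

Sums over a cell with weights $w_k/P_\Lambda$ are Riemann sums in $u$, and (C.5) controls their total error. Up to $o(1)$, the first two derivatives thus contribute

$$
\mathfrak m\big(-(1-u)f-u(1-u)f'\big)=-\mathfrak m(uf),
$$

where we have integrated by parts in $u$.

Exchanging the order of summation, the third derivative contributes $\mathsf i\theta\,\mathbb E[\Theta\delta^{-1}\sum_jw_jA_jb_j]$. Here, for $j\in\Lambda$,

$$
b_j=\sum_{k\in\Lambda}w_kf(u_k,P_\Lambda)\big(\mathbf 1\{k<j\}-(1-u_k)\big)=P_\Lambda\,\mathcal If(u_j,P_\Lambda)+\mathcal O(\delta R).
$$

By (C.1), $\mathbb E[R\sum_jw_j|A_j|]=\mathcal O(\sqrt\delta)$. So this contribution is $\mathfrak y(\zeta\mathcal If)+o(1)$.

The operator $\partial_\Lambda$ annihilates $u_k$ and $w_k/P_\Lambda$. Hence

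$$
\sum_{k\in\Lambda}(1-u_k)\partial_\Lambda\Psi_k=\partial_\Lambda\Big[P_\Lambda\Theta\int_0^1(1-u)f(u,P_\Lambda)\,du\Big]+\mathcal O\big(R\max_{k\in\Lambda}w_k\big).
$$

By Lemma C.5, these terms contribute $\alpha\,\mathfrak m((1-u)f)+o(1)$. This proves the first half of (C.14).

For the second half, replace $-\partial_{[k-d,k)}$ by $-\partial_{\Lambda_{<k}}=D_k^--u_k^-\partial_\Lambda$, where $D_k^-=\partial_{\Lambda_{\ge k}}-(1-u_k^-)\partial_\Lambda$. The formulae for $D_k^-u_k^-$ and $D_k^-Y$ are as above, with $u_k^-$ and $\Lambda_{\ge k}$. However, now $D_k^-w_k=u_k^-w_k$. The three contributions become $\mathfrak m((1-u)f)$, $\mathfrak y(\zeta\mathcal If)$ and $-\alpha\,\mathfrak m(uf)$, as required.

*Step 2: proof of (C.12).* We have $\mathfrak y(f)=\delta^{-1}\sum_k\mathbb E[A_k\Psi_k]$ and $\sum_k\mathbb E[\partial_{A_k}\Psi_k]=\mathfrak v(\zeta f)$. Apply Lemma C.3 and (C.14).

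*Step 3: the ends of the cells.* We show that the sum of $w_k/\delta$ over the first and last indices of all cells tends to zero in $\mathbb L_1$. By (C.2), the indices next to a cut contribute at most $2R\,w(\text{bad indices})^{1/2}$, and (C.4) applies. The indices $0$ and $p-1$ remain.

Fix $z>0$. For $k\le z/\delta$, the difference $H_k-H_0$ is a difference of partial sums of the $B_i$ over two disjoint stretches. Apply the martingale invariance principle [13, Theorem 7.1.4] to the concatenation of these stretches. Lemma C.2 gives the convergence of the conditional means and variances. The conditional third absolute moments are $\mathcal O(\delta^{3/2})$, which gives the Lindeberg condition.

It follows that $(H_{\lfloor x/\delta\rfloor}-H_0)_{x\le z}$ converges to $\sqrt2\sigma\mathsf W$, where $\mathsf W$ is a standard Brownian motion. Hence

$$
\frac{w_0}\delta\le\Big(\delta\sum_{k<z/\delta}e^{H_k-H_0}\Big)^{-1}\xrightarrow{\ d\ }\Big(\int_0^ze^{\sqrt2\sigma\mathsf W_x}dx\Big)^{-1}.
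$$

The limit tends to zero almost surely as $z\to\infty$. Since $w_0/\delta\le R$, we get $\mathbb E[w_0]/\delta\to0$. The index $p-1$ is treated in the same way, by reversing the limiting Brownian path.

*Step 4: proof of (C.13).* The definition of $H_k$ gives $w_ke^{B_{k-d-1}}=w_{k-1}e^{B_{k-1}}$. If $k-1$ and $k$ lie in the same cell, then $u_k^-=u_{k-1}$, and so

$$
\Psi_k-\Psi_{k-1}=(\Psi_k-\Psi_k^-)+(e^{B_{k-1}}-1)\Psi_{k-1}-(e^{B_{k-d-1}}-1)\Psi_k^- .
$$

Sum over all such $k$, divide by $\delta$ and take expectations. The left side telescopes in each cell and is $o(1)$ by Step 3. On the right we apply Lemma C.3 to the last two terms. The index missing from each cell can then be restored at a cost $o(1)$, by Step 3 and (C.5). Up to $o(1)$:

- The first term gives $\mathfrak v(f')$, by Taylor's formula and (C.5).
- The second gives $c\,\mathfrak v(\zeta f)+\sigma^2\mathfrak d(f)$, by (C.14).
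- The third gives $\sigma^2\mathfrak d(f)+(1-\alpha)\sigma^2\mathfrak m(f)$, by (C.14). Its derivative in $A_{k-d-1}$ is $\mathcal O(w_kw_{k-d-1}/\delta)$, which is negligible by (C.3) and the bound in (C.11).

Adding the three gives (C.13). ∎

### C.5 Identification of the Limit

Define

$$
\Upsilon(\theta)=e^{-\mathsf i\theta(1-\alpha)c/2}\Big(\frac{\theta s/2}{\sinh(\theta s/2)}\Big)^{1+\alpha},\qquad\Pi(\theta)=\prod_\Lambda\Upsilon(\theta P_\Lambda).
$$

Removable singularities are filled in by continuity.

**Proposition C.1.** *For every $\theta_0\in\mathbb R$, $\ \mathbb E[e^{\mathsf i\theta_0Y}]-\mathbb E[\Pi(\theta_0)]\to0$.*

*Proof.* With $x=\theta sP/2$, let

$$
\chi(u,P)=\frac1{4x^2}\Big(\frac{x\cosh(x(2u-1))}{\sinh x}-1\Big).
$$

This function is smooth, and at $x=0$ it equals $(2u-1)^2/8-1/24$. It is symmetric about $u=1/2$ and satisfies

$$
\int_0^1\chi\,du=0,\qquad\chi'(1,P)=\tfrac12,\qquad\chi''+s^2\zeta^2\chi=1 .
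$$

Apply (C.12) to $\chi''+c\zeta\chi'$, and (C.13) to $v\zeta\chi'$. Both functions are constant in $u$ when $P=0$, so this is allowed. The two identities contain the same $\mathfrak v$-term, and $\mathfrak m(\zeta\chi')=0$. Eliminating that term and using $s^2=2\sigma^2v-c^2$, we obtain

$$
\mathfrak y(\chi''+c\zeta\chi')-c\,\mathfrak d(\chi'')+s^2\mathfrak d(\zeta\chi')=o(1).
$$

Since $\mathcal I\chi''=\chi'$ and $\mathcal I\chi'=\chi$,

$$
\mathfrak d(\chi'')=-\tfrac{1-\alpha}2\,\mathfrak m(1)+\mathfrak y(\zeta\chi'),\qquad\mathfrak d(\zeta\chi')=-(1+\alpha)\,\mathfrak m\big(\zeta\chi(1,\cdot)\big)+\mathfrak y(\zeta^2\chi).
$$

Substituting gives

$$
\mathfrak y(1)=\mathfrak m\Big(-\frac{(1-\alpha)c}2+\mathsf i(1+\alpha)\frac s2\Big(\coth x-\frac1x\Big)\Big)+o(1).
$$

The argument of $\mathfrak m$, multiplied by $\mathsf i$, is $(\Upsilon'/\Upsilon)(\theta P)$. The identity therefore reads

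$$
\mathbb E\Big[\Big(\mathsf iY-\frac{\Pi'(\theta)}{\Pi(\theta)}\Big)\Theta\Big]\to0 .
$$

Choose $g$ so that $\Theta=e^{\mathsf i\theta Y}\Pi(\theta_0)/\Pi(\theta)$. This is possible because $\log\Upsilon$ is smooth and vanishes at zero. The last expectation is then the derivative in $\theta$ of $\mathbb E[e^{\mathsf i\theta Y}\Pi(\theta_0)/\Pi(\theta)]$. It is bounded on $|\theta|\le|\theta_0|$, uniformly in $N$. Integrate from $0$ to $\theta_0$ and use dominated convergence. ∎

**Proposition C.2.** *$\mathbb E[\Pi(\theta)]$ converges to the characteristic function of $-(1-\alpha)c/2+sZ_\alpha/(2\pi)$.*

*Proof. Step 1: the masses.* Let $S_j=\sum_\Lambda P_\Lambda^j$. Then $S_1=1$ and $\partial_\Lambda S_j=jP_\Lambda^j-jP_\Lambda S_j$. For integers $j_1,\dots,j_r\ge1$, apply Lemma C.5 with $f(P)=P^{j_1-1}$ and $\Theta=\prod_{i\ge2}S_{j_i}$. This gives

$$
\Big(\sum_ij_i\Big)\mathbb E\Big[S_{j_1+1}\prod_{i\ge2}S_{j_i}\Big]=(j_1-\alpha)\,\mathbb E\Big[\prod_iS_{j_i}\Big]+\sum_{i\ge2}j_i\,\mathbb E\Big[S_{j_1+j_i}\prod_{i'\ne1,i}S_{j_{i'}}\Big]+o(1). \tag{C.15}
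$$

By induction on the total degree, all joint moments of the $S_j$ converge, and (C.15) determines their limits. In particular $\mathbb E[S_2]\to1-\alpha$. Note also that

$$
\Pi(\theta)=e^{-\mathsf i\theta(1-\alpha)c/2}\exp\Big(\sum_\Lambda P_\Lambda^2\,g_\theta(P_\Lambda)\Big)
$$

for a continuous function $g_\theta$ on $[0,1]$.

If $\alpha=1$, then $S_2\to0$ and $\Pi(\theta)\to1$ in probability. If $\alpha=0$, the largest mass tends to one and $\Pi(\theta)\to\Upsilon(\theta)$ in probability. Since $|\Pi|\le1$, both cases are proved.

Now let $0<\alpha<1$. Let $(y_i)$ be a Poisson process on $\mathbb R$ with intensity $e^{-\alpha y}dy$, and let $\mathsf P_i=e^{y_i}/\sum_je^{y_j}$ be the Poisson-Dirichlet masses. They satisfy (C.15) without the error term; these are Talagrand's identities [20, Chapter 2]. To see this, note that $\partial_\Lambda$ becomes $\partial/\partial y_i$. The identity of Lemma C.5 then follows from the Mecke formula and one integration by parts against $e^{-\alpha y}$.

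Approximating $g_\theta$ and the exponential by polynomials, we conclude that

$$
\mathbb E[\Pi(\theta)]\to\mathbb E\prod_i\Upsilon(\theta\mathsf P_i).
$$

*Step 2: the weighted average.* The characteristic function $\pi\theta/\sinh\pi\theta=\prod_{j\ge1}(1+\theta^2/j^2)^{-1}$ is infinitely divisible. Let $\mathsf U,\mathsf U_1,\mathsf U_2,\dots$ be i.i.d. with its $(1+\alpha)$th power as characteristic function, and independent of $(y_i)$. The limit in Step 1 is the characteristic function of

$$
-\frac{(1-\alpha)c}2+\frac s{2\pi}\sum_i\mathsf P_i\mathsf U_i .
$$

It remains to show that $\sum_i\mathsf P_i\mathsf U_i$ has the law of $Z_\alpha$.

Put $a_+(z)=\mathbb E[(\mathsf U-z)_+^\alpha]$ and $a_-(z)=\mathbb E[(z-\mathsf U)_+^\alpha]$. We have $\mathbb E[e^{r\mathsf U}]=(\pi r/\sin\pi r)^{1+\alpha}$ for $|r|<1$. For $0<r<1$, Fubini's theorem and $\sin\pi r=\sin\pi(1-r)$ give

$$
\int_{\mathbb R} e^{rz}a_+(z)\,dz=\Gamma(1+\alpha)\Big(\frac\pi{\sin\pi r}\Big)^{1+\alpha}=\int_{\mathbb R} e^{-(1-r)z}a_-(z)\,dz .
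$$

By uniqueness of Laplace transforms and continuity, $a_-(z)=e^za_+(z)$ for all $z$.

By the marking theorem and Campbell's formula [16], the sums $\sum_ie^{y_i}(\mathsf U_i-z)_+$ and $\sum_ie^{y_i}(z-\mathsf U_i)_+$ are independent. Up to a common constant factor, they are distributed as $a_+(z)^{1/\alpha}\mathcal S$ and $a_-(z)^{1/\alpha}\mathcal S'$. Therefore

$$
\mathbb P\Big(\sum_i\mathsf P_i\mathsf U_i>z\Big)=\mathbb P\big(a_+(z)\mathcal S^\alpha>a_-(z)\mathcal S'^{\,\alpha}\big)=\mathbb P\big(\alpha\log(\mathcal S/\mathcal S')>z\big),
$$

which is $\mathbb P(Z_\alpha>z)$. ∎

## References

[1] Alili, L., Dufresne, D. & Yor, M. (1997). Sur l'identité de Bougerol pour les fonctionnelles exponentielles du mouvement brownien avec drift. In *Exponential Functionals and Principal Values Related to Brownian Motion*. Bibl. Rev. Mat. Iberoamericana.

[2] Awadelkarim, E., Caffarel, M., Del Moral, P. & Jasra, A. (2024). On the particle approximation of lagged Feynman-Kac formulae. arXiv:2407.15494.

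[3] Barlow, M., Pitman, J. & Yor, M. (1989). Une extension multidimensionnelle de la loi de l'arc sinus. *Séminaire de Probabilités XXIII*.

[4] Bauerschmidt, R., Losev, I. & Wildemann, P. (2024). Probabilistic definition of the Schwarzian field theory. arXiv preprint.

[5] Ben Arous, G., Bogachev, L. & Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.

[6] Bérard, J., Del Moral, P. & Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* 19.

[7] Caffarel, M., Del Moral, P. & Gerber, M. (2026). Estimating the excited states of positive integral operators with Feynman-Kac particle models. arXiv:2612.35950.

[8] Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

[9] Del Moral, P. (2004). *Feynman-Kac Formulae*. Springer.

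[10] Del Moral, P., Gerber, M. & Jasra, A. (2026). A Lyapunov approach to lagged Feynman-Kac particle models. arXiv:2612.36287.

[11] Dembo, A. & Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

[12] Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.

[13] Ethier, S. & Kurtz, T. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

[14] Ghirlanda, S. & Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31.

[15] Hetherington, J. H. (1984). Observations on the statistical iteration of matrices. *Phys. Rev. A* 30.

[16] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

[17] Karjalainen, J., Lee, A., Singh, S. S. & Vihola, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

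[18] Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* 88.

[19] Lévy, P. (1951). Wiener's random function, and other Laplacian random functions. *Proc. Second Berkeley Symp. Math. Statist. Probab.*

[20] Panchenko, D. (2013). *The Sherrington-Kirkpatrick Model*. Springer.

[21] Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.

[22] Umrigar, C. J., Nightingale, M. P. & Runge, K. J. (1993). A diffusion Monte Carlo algorithm with very small time-step errors. *J. Chem. Phys.* 99.

[23] Whiteley, N. & Kantas, N. (2017). Calculating principal eigen-functions of non-negative integral kernels: particle approximations and applications. *Math. Oper. Res.* 42.
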